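# Spectrally Normalized Denoisers Need Exponential Depth: A Sharp Law for Low-Rank Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) methods have convergence guarantees when the residual of the denoiser is nonexpansive, and real spectral normalization enforces this property layer by layer. We determine what the layerwise enforcement costs. For $n\times n$ images of rank $r$ in Gaussian noise, singular value thresholding has a nonexpansive residual and per-pixel error $O(r/n)$. We prove that on large images the best spectrally normalized denoiser of depth $L$ has worst-case error $\min\{1,r/\log L\}^2$, up to powers of $\log\log L$. The lower bound allows any width and any 1-Lipschitz activations, and it extends to PnP fixed points. Plain ReLU networks attain the upper bound. The main tool is a signed coupling of Gaussian noise with a low-rank matrix. It also shows that linear programs approximating the spectral norm within a constant factor have size $\exp(n^{1-o(1)})$.

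## 1. Introduction

PnP methods (Venkatakrishnan et al., 2013) reconstruct an image by alternating a step on a data fidelity $f$ with a call to a denoiser $H$. The forward-backward version is
$$x^{k+1}=H\big(x^k-\alpha\nabla f(x^k)\big).$$
Ryu et al. (2019) proved convergence for strongly convex $f$ and suitable $\alpha,\varepsilon$, provided that the residual $R=I-H$ obeys
$$|R(x)-R(y)|\le\varepsilon|x-y|.\tag{A}$$
To obtain (A) with $\varepsilon=1$, they introduced real spectral normalization (realSN), which bounds the operator norm of every layer of $R$ by one.

Two restrictions are involved here. Assumption (A) restricts the function that the denoiser computes, whereas realSN restricts how it is computed. Recent universality theorems show that the two agree in the limit of unbounded depth and width. How deep must a normalized denoiser be before it is as good as (A) permits?

**Contribution of this paper.** We study this question for low-rank images, where (A) itself is harmless. We show that the optimal error at depth $L$ is
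$$\min\{1,\ r/\log L\}^2$$
up to powers of $\log\log L$. Reaching error $\delta$ therefore takes depth roughly $\exp(r/\sqrt\delta)$. Additional width, learned activations and larger images do not remove this cost. Neither does running PnP to convergence with a step size of order one.

We also show that the residual form matters. Normalizing $2H-I$, which is the usual way to make a denoiser averaged, forces the larger error $r/\log L$, again up to powers of $\log\log L$.

### 1.1 Prior work

**Plug-and-play with constrained denoisers.** RealSN refines the spectral normalization of Miyato et al. (2018). Goujon et al. (2022) report that averaged networks built with the standard constraints struggle to improve on total variation. Hurault et al. (2022) find experimentally that constraining the residual does less harm than constraining the denoiser.

**Expressivity of Lipschitz networks.** Anil et al. (2019) and Neumayer et al. (2022) give obstructions to exact representation by norm-constrained ReLU networks. Zhang et al. (2022) prove quantitative limitations in the $\ell_\infty$ norm. For the Euclidean norm, Goujon (2026) and Murari et al. (2026) prove universality for vector-valued maps. Depth requirements are studied from the viewpoint of function approximation in arXiv:2612.49038. We know of no published result that determines a denoising risk as a function of depth.

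**Lower bounds for linear programs.** Yannakakis (1991) related the size of linear programs to nonnegative factorizations, and Braun et al. (2015) extended this to approximations. Testing such factorizations against signed densities is the method of Chan et al. (2016). The result closest to our main tool is Fawzi's (2021) bound $\exp(c\sqrt n)$ for approximating the positive semidefinite cone, proved by hypercontractivity.

**Borrowed techniques.** We build a correlation in small steps, as do Raz and Tal (2019), and we round each step with Krivine's (1979) identity. Our dyadic estimate is modeled on the logarithmic velocity bounds of Khanin et al. (2005) for paths in bounded time-dependent potentials. Gradient steps as nonexpansive layers appear in Meunier et al. (2022).

## 2. Normalized denoisers and their risk

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letters $c,C$ denote positive absolute constants.

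Let $\mathcal N_L$ be the set of maps
$$A_{L+1}\circ\phi_L\circ A_L\circ\cdots\circ\phi_1\circ A_1 .$$
Each $A_\ell$ is affine, with linear part of spectral norm at most one. Each $\phi_\ell$ applies a 1-Lipschitz function to every coordinate. These functions may differ between neurons, and the widths are arbitrary.

The class contains realSN convolutional networks, provided that any batch normalization is counted in the layer norms. It contains spline networks. It contains MaxMin networks, since MaxMin is the identity and the absolute value in rotated coordinates. A residual block $x-2A^T\mathrm{ReLU}(Ax+b)$ with $\|A\|_{\rm op}\le1$ counts as one layer: apply the isometry $x\mapsto((I-A^TA)^{1/2}x,\,Ax)$, apply $s\mapsto s-2\,\mathrm{ReLU}(s+b)$ to the second block, and apply the transposed isometry.

We observe $Y=X+\sigma Z$, where $Z\in\mathbb R^{n\times n}$ has independent standard Gaussian entries. The risk of a measurable estimator $\hat x$ is
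$$\mathcal E(\hat x)=\sup_{\operatorname{rank}X\le r,\ |X|\le\sigma n}\ \frac{\mathbb E|\hat x(Y)-X|^2}{\sigma^2n^2}.$$
Doing nothing gives risk one.

Our benchmark is singular value thresholding (SVT); see Donoho and Gavish (2014). Its residual is the projection onto $\{\|\cdot\|_{\rm op}\le3\sigma\sqrt n\}$, so it satisfies (A) with $\varepsilon=1$. Its risk is at most $Cr/n$. Indeed, outside an event of probability $e^{-cn}$, its error has rank at most $2r$ and spectral norm at most $6\sigma\sqrt n$.

We also consider PnP with $f(x)=\frac12|x-Y|^2$. A *PnP estimator* with step size $\alpha$ is a measurable $\hat x$ satisfying
$$\hat x(Y)=H\big(\alpha Y+(1-\alpha)\hat x(Y)\big).\tag{FP}$$
These are the common fixed points of the forward-backward and ADMM versions of PnP. For $\alpha=1$ we get $\hat x=H$.

## 3. Risk versus depth

Throughout, $L\ge16$, $1\le r\le n$, and
$$\eta=\min\{1,\ r/\log L\},\qquad \Lambda=\log\log L .$$

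**Theorem 1 (Lower bound).**

(i) *If $I-H\in\mathcal N_L$, then every PnP estimator with $\alpha\in[\frac12,2]$, and in particular $H$ itself, has risk at least $c\,\eta^2/\Lambda^{12}$.*

(ii) *If $2H-I\in\mathcal N_L$, then $\mathcal E(H)\ge c\,\eta/\Lambda^{8}$.*

**Theorem 2 (Upper bound).** *If $n\ge(\log L)^3$, there is a ReLU network $R\in\mathcal N_L$ with $\mathcal E(I-R)\le C\eta^2\Lambda^2$.*

**Corollary 3 (The depth law).** *For $n\ge(\log L)^3$,*
$$c\,\eta^2\Lambda^{-12}\le\inf_{R\in\mathcal N_L}\mathcal E(I-R)\le C\,\eta^2\Lambda^2 .$$

*Proof.* Combine Theorem 1(i) at $\alpha=1$ with Theorem 2. ∎

Neither bound depends on $n$. For rank-one images and depth polynomial in $n$, the optimal risk is $(\log n)^{-2+o(1)}$, against $O(1/n)$ for SVT. For large $n$ and $r\le n/\log^{13}n$, matching SVT requires $\log L\ge c\sqrt{rn}/\log^6n$.

Theorems 1(ii) and 2 support the choice of Ryu et al. to normalize the residual. Up to logarithmic factors, error $\delta$ needs $\log L\approx r/\sqrt\delta$ in the residual form and $\log L\gtrsim r/\delta$ in the averaged form.

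The results have three limitations. A factor $\Lambda^{14}$ separates the bounds. The network in Theorem 2 has dense layers of uncontrolled width. The constants are too large to say anything numerical about a 17-layer network.

## 4. A signed coupling: making noise look low-rank

Suppose that pure noise $Z'$ could be coupled with a random low-rank matrix $X_0$ so that their entries had correlation $\rho$. Let $Z$ be independent noise. Then $Z+\rho X_0$ would be closer to $Z'$ than $Z$ is. An accurate residual maps these two inputs to approximately $Z$ and $Z'$, so it would expand distances.

No such coupling exists for $\rho\gg\sqrt{r/n}$, which is why SVT succeeds. We construct a *signed* coupling that is almost nonnegative on product sets. This suffices, because the nonexpansiveness of a single neuron can be verified using only product sets.

Let $M\ge8$ be a power of two, and let $r\le M$. For $k=1,\dots,2M$, take independent standard Gaussians $w_k=(u_k,v_k)\in\mathbb R^n\times\mathbb R^n$ and $z_k\in\mathbb R^{n\times n}$. Put
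$$S_k=\sum_{i\le k}w_iw_i^T,\qquad T_k=\sum_{i\le k}z_i,\qquad K=\prod_{k=1}^{M}\big(1+\gamma\,u_k^Tz_kv_k\big).$$
Let $U=[u_1\cdots u_r]$ and $V=[v_1\cdots v_r]$, and set
$$X_0=UV^T/\sqrt r,\qquad Z'=T_{2M}/\sqrt{2M}.$$
Let $Z$ be another independent standard Gaussian matrix. A *left variable* is a square-integrable function of $(U,V,Z)$. A *right variable* is a square-integrable function of $Z'$. For left $p$ and right $q$, define
$$B(p,q)=\mathbb E\big[\,\mathbb E(p\mid S_{2M})\;q\;K\,\big].$$
Thus $B$ integrates $pq$ against a finite signed measure: redraw $(U,V,Z)$ given $S_{2M}$, and weight by $K$.

**Theorem 4 (Signed coupling).** *Let $\gamma=c/\log^3M$ with $c$ sufficiently small, and let $\rho=\gamma\sqrt{r/(8M)}$. For every $n$:*

(a) *$B(p,1)=\mathbb Ep$ and $B(1,q)=\mathbb Eq$.*

(b) *$B(p,Z'_{ij})=\rho\,\mathbb E[p\,(X_0)_{ij}]$.*

(c) *$|B(p,q)|\le\|p\|_{4/3}\|q\|_{4/3}$.*

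(d) *$B(p,q)\ge-3e^{-M}$ whenever $0\le p,q\le1$.*

Part (d) carries the difficulty. Its error is exponentially small in $M$, while $\rho$ is nearly $\sqrt{r/M}$. This tradeoff is what makes Theorem 1(i) match Theorem 2.

## 5. A further application

Let $\mathcal B$ be the unit ball of the spectral norm in $\mathbb R^{n\times n}$, with $n\ge2$.

**Theorem 5 (Linear programs for the spectral norm).** *Let $P$ be a linear image of a polyhedron defined by $N$ inequalities. If $\mathcal B\subseteq P\subseteq\beta\mathcal B$, then*
$$\log N\ge\frac{c\,n}{\beta^2\log^6n}.$$

For $\beta\ge4$, one can achieve $\log N\le C(n/\beta^2+\log n)$. Split the rows into $\lfloor\beta^2/16\rfloor$ strips, and impose $|Z^Ta|\le1$ for $a$ in a $\frac12$-net of each strip's unit sphere. Then approximate each Euclidean constraint within a factor two as in Ben-Tal and Nemirovski (2001).

Up to scaling, $\mathcal B$ is a section through $I/2n$ of the $2n\times2n$ positive semidefinite matrices of trace one. For constant-factor approximation of that set about its center, Theorem 5 therefore improves Fawzi's bound from $\exp(c\sqrt n)$ to $\exp(cn/\log^6n)$.

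## 6. Conclusion

On low-rank images, Assumption (A) is compatible with the rate of SVT. Enforcing it layer by layer limits the error to $(r/\log L)^2$, up to iterated logarithms, and this rate is attained. Avoiding the cost requires operations outside the class $\mathcal N_L$, such as matrix projections, or a different way to certify (A). Removing the factors of $\log\log L$ remains open.

## References

- Anil, Lucas, Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- Ben-Tal, Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- Braun, Fiorini, Pokutta, Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 2015.
- Chan, Lee, Raghavendra, Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.
- Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.
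- Donoho, Gavish. Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.*, 2014.
- Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 2021.
- Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Goujon, Neumayer, Bohra, Ducotterd, Unser. A neural-network-based convex regularizer for inverse problems. arXiv:2211.12461, 2022.
- Hurault, Leclaire, Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. ICML, 2022.
- Khanin, Khmelev, Sobolevskii. A blow-up phenomenon in the Hamilton–Jacobi equation in an unbounded domain. *Contemp. Math.*, 2005.
- Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
- Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- Meunier, Delattre, Araujo, Allauzen. A dynamical system perspective for Lipschitz neural networks. ICML, 2022.
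- Miyato, Kataoka, Koyama, Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.
- Murari, Furuya, Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- Neumayer, Goujon, Bohra, Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233, 2022.
- Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- Raz, Tal. Oracle separation of BQP and PH. STO, 2019.
- Ryu, Liu, Wang, Chen, Wang, Yin. Plug-and-play methods provably converge with properly trained denoisers. ICML, 2019.
- Venkatakrishnan, Bouman, Wohlberg. Plug-and-play priors for model based reconstruction. GlobalSIP, 2013.
- Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
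- Zhang, Jiang, He, Wang. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. arXiv:2210.01787, 2022.

## 7. Preliminaries

**Lemma 6 (Krivine, 1979).** *On any finite-dimensional Euclidean unit ball there are jointly measurable random functions $s_\omega,t_\omega$, with values in $\{\pm1\}$, such that for all $x,y$,*
$$\mathbb Es_\omega(x)=\mathbb Et_\omega(y)=0,\qquad\mathbb E[s_\omega(x)t_\omega(y)]=c_K\langle x,y\rangle,$$
*where $c_K=\frac2\pi\log(1+\sqrt2)$.*

**Lemma 7 (Gaussian inequalities).** *Let $F$ be a function of a standard Gaussian vector, with Hermite components $F_j$, and let $q\ge2$.*

(a) *$\sum_j3^{-j}\|F_j\|_2^2\le\|F\|_{4/3}^2$. If $F$ is a quadratic polynomial, then $\|F\|_q\le q\|F\|_2$.*

(b) *If $F$ is locally Lipschitz, then $\|F-\mathbb EF\|_q\le C\sqrt q\,\|\nabla F\|_q$.*

**Lemma 8 (Change of measure).** *Let $F$ be 1-Lipschitz, and let $\mathbb Q$ have density at most $e^h$ with respect to a reference probability measure.*

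(a) *If the reference measure is standard Gaussian, then $\mathbb E_{\mathbb Q}F\le\mathbb EF+\sqrt{2h}$.*

(b) *If it is Haar measure on $SO(2m)$, with the Frobenius metric, then $\operatorname{Var}F\le C/m$ and $\mathbb E_{\mathbb Q}F\le\mathbb EF+C\sqrt{h/m}$.*

**References.** Lemma 7(a) is hypercontractivity (Nelson, 1973), and Lemma 7(b) is in Pisier (1986). Lemma 8 follows from Jensen's inequality and the bound $\mathbb Ee^{t(F-\mathbb EF)}\le e^{vt^2/2}$, with $v=1$ and $v=C/m$ respectively (Ledoux, 2001). We also use Bernstein's inequality for weighted sums of $\chi^2$ variables.

## 8. Proofs of main results

### 8.1 Positivity on product sets

Fix measurable functions $p_0$, on symmetric $2n\times2n$ matrices, and $q_0$, on $\mathbb R^{n\times n}$, with values in $[e^{-M},2]$. Put $\delta_0=(\log M)^{-2}$. For $M\le j\le2M$, call a pair $(p,q)$ *$j$-regular* if
$$p(S)=\mathbb E\Big[p_0(S+S_j)\prod_{i=0}^{j-1}\chi_i(S+S_i)\Big],\qquad q(T)=\mathbb E\Big[q_0(T+T_j)\prod_{i=0}^{j-1}\chi_i'(T+T_i)\Big]$$
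for some measurable multipliers with $|\chi_i-1|\le\delta_0$ and $|\chi'_i-1|\le\frac12$.

For one further Gaussian step $w=(u,v)$, $z$, define
$$\bar p(S)=\mathbb E\,p(S+ww^T),\qquad a(S)=\mathbb E[p(S+ww^T)\,uv^T]\,/\,\bar p(S),$$
$$\bar q(T)=\mathbb E\,q(T+z),\qquad b(T)=\mathbb E[q(T+z)\,z]\,/\,\bar q(T).$$

**Lemma 9.** *For a $j$-regular pair, $|b(T)|\le C\log M$ for every $T$.*

*Proof.* We have $b(T)=\mathbb E_{\mathbb Q}z_1$, where $\mathbb Q$ reweights $(z_1,\dots,z_{j+1})$ in proportion to
$$q_0(T+T_{j+1})\prod_{i=1}^j\chi'_{i-1}(T+T_i).$$
Its density is at most $e^{CM}$. Lemma 8(a) gives $|\mathbb E_{\mathbb Q}T_M|/M\le C$.

Let $m\le M/2$, and condition on $T_{2m}$ and all later steps. Under the Gaussian law,
$$\frac{T_m}m-\frac{T_{2m}}{2m}$$
is independent of these variables, with mean zero and covariance $I/(2m)$. Fewer than $2m$ multipliers remain undetermined, so the conditional density of $\mathbb Q$ is at most $3^{2m}$. By Lemma 8(a), the $\mathbb Q$-mean of this difference has norm at most $C$. Sum over $m=1,2,4,\dots,M/2$. ∎

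**Lemma 10.** *For a $j$-regular pair, $|a(S)|\le C$ for every $S$.*

*Proof.* We have $a(S)=\mathbb E_{\mathbb Q}u_1v_1^T$, where the density $\pi$ of $\mathbb Q$ is proportional to
$$p_0(S+S_{j+1})\prod_{i=1}^j\chi_{i-1}(S+S_i).$$
Again $\pi\le e^{CM}$. Fix $A\in\mathbb R^{n\times n}$ with $|A|=1$, and set
$$\Gamma=\frac12\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad W_m=[w_1\cdots w_m],\qquad G_m=W_m^T\Gamma W_m .$$
Let $\nu(G)=|G|+|\operatorname{tr}G|$. Since $G_1=u_1^TAv_1$, it suffices to show $\mathbb E_{\mathbb Q}\nu(G_1)\le C$.

*The largest scale.* Because $\operatorname{tr}\Gamma=0$, we have $\mathbb E|G_M|^2=M(M+1)|\Gamma|^2$ and $\mathbb E(\operatorname{tr}G_M)^2=2M|\Gamma|^2$. The gradient of $W_M\mapsto\nu(G_M)$ has norm at most $4|\Gamma W_M|$. The function $|\Gamma W_M|$ is 1-Lipschitz with mean at most $\sqrt M$. Two applications of Lemma 7(b) give $\|\nu(G_M)\|_M\le CM$. Hence
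$$\mathbb E_{\mathbb Q}\nu(G_M)\le(e^{CM})^{1/M}\|\nu(G_M)\|_M\le CM.\tag{1}$$

*Random compression.* Let $G$ be a fixed symmetric matrix of size $2m$. For $O\in SO(2m)$, let $F(O)$ be the value of $\nu$ at the leading $m\times m$ block of $O^TGO$. Then $F$ is $4|G|$-Lipschitz. For Haar-distributed $O$, we have $F=|\Pi G\Pi|+|\operatorname{tr}\Pi G|$, where $\Pi$ is a uniform projection of rank $m$.

The entry $\Pi_{11}$ has law $\mathrm{Beta}(m/2,m/2)$, and $\sum_k\Pi_{1k}^2=\Pi_{11}$. Thus $\mathbb E\Pi_{11}^2=\frac{m+2}{4(m+1)}$ and $\mathbb E\Pi_{12}^2\le\frac1{4m}$. Diagonalizing $G$ gives
$$\mathbb E|\Pi G\Pi|^2\le\frac{1+1/m}4|G|^2+\frac{(\operatorname{tr}G)^2}{4m}.$$
Also, $\operatorname{tr}\Pi G$ has mean $\frac12\operatorname{tr}G$ and variance at most $C|G|^2/m$. Therefore
$$\mathbb EF\le\big(\tfrac12+Cm^{-1/2}\big)\nu(G).\tag{2}$$

*From scale $2m$ to scale $m$.* Let $m\le M/2$. Write $W^O$ for the sequence of steps with $W_{2m}$ replaced by $W_{2m}O$. This operation preserves the Gaussian law, $\nu(G_{2m})$, and every $S_i$ with $i\ge2m$. It changes fewer than $2m$ multipliers, so
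$$\pi(W^O)\le e^{8\delta_0m}\,\mathbb E_{O'}\pi(W^{O'}).$$
For each fixed $W$, apply Lemma 8(b) and (2) to the density proportional to $O\mapsto\pi(W^O)$. Integrating over $W$ yields
$$\mathbb E_{\mathbb Q}\nu(G_m)=\mathbb E\,\mathbb E_O\big[\pi(W^O)\,\nu(G_m(W^O))\big]\le\big(\tfrac12+Cm^{-1/2}+C\sqrt{\delta_0}\big)\,\mathbb E_{\mathbb Q}\nu(G_{2m}).$$
Since $\sqrt{\delta_0}\log M=1$, the product of these factors over $m=1,2,4,\dots,M/2$ is at most $C/M$. Combine this with (1). ∎

**Proof of Theorem 4.** Integrating $K$ over either the $w_k$ or the $z_k$ gives one. This proves (a).

For (b), integrating $Z'K$ over the $z_k$ gives $\gamma(2M)^{-1/2}\sum_{k\le M}u_kv_k^T$. The steps are exchangeable given $S_{2M}$, and $\sum_{k\le2M}u_kv_k^T$ is a block of $S_{2M}$. Hence
$$\mathbb E\Big[\mathbb E(p\mid S_{2M})\sum_{k\le M}u_kv_k^T\Big]=\frac12\mathbb E\Big[p\sum_{k\le2M}u_kv_k^T\Big]=\frac{\sqrt r}2\,\mathbb E[pX_0].$$

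For (c), expand $K$ into monomials. Each term indexed by $J\subseteq\{1,\dots,M\}$ is $\gamma^{|J|}$ times the product of two Hermite monomials, one of degree $2|J|$ in the $w_k$ and one of degree $|J|$ in the $z_k$. On each side, the monomials of distinct terms are orthonormal. Since $\gamma\le3^{-3/2}$, Cauchy–Schwarz and Lemma 7(a) give (c).

For (d), we claim that for $0\le k\le M$ and every $(2M-k)$-regular pair,
$$I_k(p,q):=\mathbb E\Big[p(S_k)\,q(T_k)\prod_{i\le k}(1+\gamma u_i^Tz_iv_i)\Big]\ge0.\tag{3}$$
This is clear for $k=0$. For $k\ge1$, integrate out step $k$ at $(S_{k-1},T_{k-1})=(S,T)$. The result is
$$\bar p(S)\,\bar q(T)\,\big(1+\gamma\langle a(S),b(T)\rangle\big).$$
By Lemmas 9 and 10, there is an absolute constant $C_1$ such that $a/C_1$ and $b/(C_1\log M)$ lie in the unit ball. Lemma 6 gives
$$1+\gamma\langle a,b\rangle=\mathbb E_\omega\Big[\Big(1+\delta'\,s_\omega\big(\tfrac a{C_1}\big)\Big)\Big(1+\tfrac12\,t_\omega\big(\tfrac b{C_1\log M}\big)\Big)\Big],\qquad\delta'=\frac{2\gamma C_1^2\log M}{c_K}.$$
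Our choice of $\gamma$ ensures $\delta'\le\delta_0$. Multiplying $\bar p$ and $\bar q$ by the two respective factors therefore produces a $(2M-k+1)$-regular pair $(p_\omega,q_\omega)$. By Fubini's theorem,
$$I_k(p,q)=\mathbb E_\omega I_{k-1}(p_\omega,q_\omega),$$
and (3) follows by induction.

Now take left and right variables $p,q$ with values in $[0,1]$. Choose $p_0,q_0$ so that
$$p_0(S_{2M})=\mathbb E(p\mid S_{2M})+e^{-M},\qquad q_0(T_{2M})=q+e^{-M}.$$
The last $M$ steps do not appear in $K$. Integrating them out gives an $M$-regular pair whose multipliers all equal one. Thus (3) gives $B(p+e^{-M},q+e^{-M})\ge0$, and (d) follows from (a). ∎

### 8.2 The lower bound

For a left variable $p$ and a right variable $q$, put
$$\Delta(p,q)=\|p\|_2^2+\|q\|_2^2-2B(p,q).$$
By Theorem 4(c), this is a nonnegative quadratic form in the pair $(p,q)$, bounded by $(\|p\|_2+\|q\|_2)^2$. By Theorem 4(a), it is unchanged when the same constant is added to $p$ and $q$. For vectors, we sum $\Delta$ over coordinates.

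**Lemma 11.** *If $\phi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then*
$$\Delta(\phi(p),\phi(q))\le\Delta(p,q)+Ce^{-M/6}\big(\|p\|_2^2+\|q\|_2^2\big).$$

*Proof.* By continuity and scaling, assume that $p,q$ are bounded and $\|p\|_2^2+\|q\|_2^2=1$. For real $x,y$,
$$(x-y)^2-(\phi(x)-\phi(y))^2=2\iint_{s<t}\big(1-\phi'(s)\phi'(t)\big)\big(1_{x\le s}1_{y>t}+1_{y\le s}1_{x>t}\big)\,ds\,dt.$$
Integrating the left side at $(x,y)=(p,q)$ against the signed coupling gives $\Delta(p,q)-\Delta(\phi(p),\phi(q))$.

Let $g(s)=\min\{1,s^{-2}\}$. We claim that for almost all $s<t$,
$$B(1_{p\le s},1_{q>t})\ge-\big(g(s)g(t)\big)^{3/4}.$$
For $s<0<t$, this follows from Theorem 4(c) and Chebyshev's inequality. In the other two cases, apply the same bounds after writing the left side as
$$\mathbb P(q>t)-B(1_{p>s},1_{q>t})\quad\text{if }s>0,\qquad \mathbb P(p\le s)-B(1_{p\le s},1_{q\le t})\quad\text{if }t<0.$$
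Taking a weighted geometric mean with Theorem 4(d), we get
$$B(1_{p\le s},1_{q>t})\ge-Ce^{-M/6}\big(g(s)g(t)\big)^{5/8}.$$
The other product of indicators satisfies the same bound. The lemma follows because $g^{5/8}$ is integrable and $0\le1-\phi'(s)\phi'(t)\le2$. ∎

**Lemma 12.** *For $R\in\mathcal N_L$, a left vector $e$ and a right vector $e'$,*
$$\Delta(R(e),R(e'))\le\Delta(e,e')+CL\exp(-M/6)\big(\|e\|_2^2+\|e'\|_2^2\big).$$

*Proof.* Applying the same affine map of norm at most one to both arguments cannot increase $\Delta$, by the singular value decomposition. Subtract from every pre-activation its value at input zero, and shift the activations accordingly. The resulting pre-activation vector of each layer has norm at most that of the input. Hence the errors in Lemma 11, summed over all neurons of a layer, total at most $C\exp(-M/6)(\|e\|_2^2+\|e'\|_2^2)$. Sum over the layers. ∎

**Proof of Theorem 1.** Rescale so that $\sigma=1$. Let $M$ be the least power of two exceeding $C_0\log L$, where $C_0$ is a large absolute constant. Apply Theorem 4 with rank $\min\{r,M\}$. Then
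$$\rho^2\ge c\,\eta/\Lambda^6,\qquad\rho^2\ge\gamma^2/(8M).\tag{4}$$

For $0<\theta\le1/(12\log M)$, let $X=\theta X_0\,1\{\theta|X_0|\le n\}$. This matrix always lies in the class defining $\mathcal E$. Lemma 7(a) and Minkowski's inequality give $\|X_0\|_q\le qn$. With $q=4\log M$,
$$\|X-\theta X_0\|_2^2/n^2\le(\theta q)^q\le M^{-4}.\tag{5}$$

Let $\delta^2$ be the risk of the estimator $\hat x$. We may assume $\delta\le1$. The errors
$$d=\hat x(X+Z)-X,\qquad d'=\hat x(Z')$$
are a left and a right vector, each of $L^2$ norm at most $\delta n$.

Write $[p,q]=\sqrt{\Delta(p,q)}/n$, which is a seminorm on pairs. Theorem 4(b) gives, for every real $s$,
$$[\theta X_0+sZ,\ sZ']^2=2s^2+\theta^2-2s\theta\rho.\tag{6}$$
For inputs of $L^2$ norm at most $Cn$ and any $R\in\mathcal N_L$, Lemma 12 gives
$$[R(e),R(e')]\le[e,e']+CM^{-2}.\tag{7}$$

(i) Take $\theta=\alpha\rho$, $R=I-H$, and
$$e=X+\alpha Z+(1-\alpha)d,\qquad e'=\alpha Z'+(1-\alpha)d'.$$
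By (FP), $R(e)=\alpha(Z-d)$ and $R(e')=\alpha(Z'-d')$. Now (5)–(7) and $[Z,Z']=\sqrt2$ yield
$$\alpha(\sqrt2-2\delta)\le\alpha\sqrt{2-\rho^2}+2\delta+CM^{-2}.$$
For large $C_0$, the last term is negligible compared with $\rho^2$, by (4). Hence $\delta\ge c\rho^2$, and (4) gives the claim.

(ii) Take $\theta=1/(12\log M)$ and $\hat x=H$. The network $2H-I$ maps $X+Z$ to $X-Z+2d$, and it maps $Z'$ to $-Z'+2d'$. Thus (5)–(7) give
$$\sqrt{2+\theta^2+2\theta\rho}\le\sqrt{2+\theta^2-2\theta\rho}+4\delta+CM^{-2}.$$
Hence $\delta\ge c\theta\rho$, and (4) gives the claim. ∎

### 8.3 The upper bound

The network will follow the gradient flow of a convex function that penalizes combinations of rows with unusually large norm.

Let $\xi$ be a standard Gaussian scalar, $c_0=\mathbb E|\xi|$, and $t>0$. Define
$$\omega_t(x,s)=\tfrac12(x-s-c_0t)_+^2+\tfrac12(-x-s-c_0t)_+^2,\qquad\Phi_t(\varrho)=\min_{\mathbb Es=0}\mathbb E\,\omega_t(\varrho\xi,s),$$
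where $s$ ranges over square-integrable random variables.

For $0\le\varrho\le t$, the minimum is zero and is attained at $s=\varrho(|\xi|-c_0)$. For $\varrho>t$, it is attained at
$$s+c_0t=\max\{\varrho|\xi|-\mu,\,-\mu/2\},$$
with $\mu>0$ chosen so that $\mathbb Es=0$. Indeed, $\partial_s\omega_t$ then equals the constant $-\mu$. In both cases the minimizer is a centered 1-Lipschitz function of $\varrho\xi$, so $\|s\|_2\le\varrho$.

Partial minimization preserves convexity and a Lipschitz bound on the gradient. Hence $\Phi_t$ is convex with a 2-Lipschitz derivative. Jensen's inequality gives $\Phi_t(\varrho)\ge\frac12c_0^2(\varrho-t)_+^2$. Therefore $\psi_t(\varrho)=\Phi_t'(\varrho)/\varrho$ satisfies
$$c\,(1-t/\varrho)_+^2\le\psi_t(\varrho)\le2\cdot1\{\varrho>t\}.\tag{8}$$

For independent standard Gaussians $g,b\in\mathbb R^n$, put
$$\Psi_t(Y)=\mathbb E\,\Phi_t(|Y^Tg|)=\min_{\mathbb E_bs=0}F(Y,s),\qquad F(Y,s)=\mathbb E\,\omega_t\big(g^TYb,\ s(g,b)\big).$$
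This minimum is attained with $\|s\|_2\le|Y|$. The function $\Psi_t$ is convex, with the 2-Lipschitz gradient
$$\nabla\Psi_t(Y)=\mathbb E\big[\psi_t(|Y^Tg|)\,gg^T\big]\,Y.\tag{9}$$

**Lemma 13.** *If $1/h$ is a positive integer, there is a ReLU network $N\in\mathcal N_{2/h}$ with $N(0)=0$ and*
$$|N(Y)-Y+h\nabla\Psi_t(Y)|\le Ch^{3/2}\qquad\text{for }|Y|\le4.$$

*Proof.* Replace $g$ and $b$ by their conditional expectations on finite partitions. Restrict $s$ to be constant on the product cells, keeping the constraint $\mathbb E_bs=0$. Call the resulting objective $\hat F$.

By Jensen's inequality, every $Y$ has an admissible $s$ with $\|s\|_2\le|Y|$ and $\hat F(Y,s)\le\Psi_t(Y)$. On the other hand, $\sqrt{\omega_t}$ is Lipschitz in $x$. So for sufficiently fine partitions, $\hat F(Y,s)\ge\Psi_t(Y)-h$ for all admissible $s$ and all $|Y|\le4$.

Use the Euclidean variable $x=(Y,hs)$, in which $\nabla\hat F$ is $2/h^2$-Lipschitz. Start at $(Y,0)$, take $2/h$ gradient steps of size $h^2/2$, and let $N(Y)$ be the first component of the result. Each step fixes zero and has the form
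$$x-A^T\mathrm{ReLU}(Ax+\beta)=(I-A^TA)x-A^T\mathrm{ReLU}(-Ax-\beta)-A^T\beta,$$
with $\|A\|_{\rm op}\le1$. This is one layer built on the isometry $x\mapsto((I-A^TA)^{1/2}x,\,-Ax)$. The iterates have norm at most four, so the identity channel can be computed as $\mathrm{ReLU}(\cdot+4)-4$.

For a step $\tau$ at most the inverse smoothness constant, gradient descent decreases $\hat F$ and satisfies
$$|x_{k+1}-\tilde x|^2\le|x_k-\tilde x|^2+2\tau\big(\hat F(\tilde x)-\hat F(x_{k+1})\big)$$
for every $\tilde x$. Take $\tilde x=(Y+w,hs)$, where $|w|=\sqrt h$ and $s$ is chosen for $Y+w$ as above. Summing over $k$ and writing $d=N(Y)-Y$, we get
$$|d-w|^2\le|w|^2+2h\big(\Psi_t(Y+w)-\Psi_t(Y+d)\big)+Ch^2.$$
By smoothness and convexity, the bracket is at most $\langle\nabla\Psi_t(Y),w-d\rangle+h$. With $v=d+h\nabla\Psi_t(Y)$, this gives
$$|v|^2-2\langle v,w\rangle\le Ch^2.$$
Choosing $w$ opposite to $v$ proves the lemma. ∎

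**Proof of Theorem 2.** Divide the images by $\sigma n$. Then $Y=X+Z$, where $|X|\le1$ and $Z$ has entries of variance $n^{-2}$. We must bound $\mathbb E|R(Y)-Z|^2$.

Put $D=\lfloor(\log L)/35\rfloor$ and $\kappa=r\log D/D$, so that $n\ge D^3$. We may assume that $D$ is large and $\kappa$ is small, since otherwise $R=0$ suffices. We will prove that the risk is at most $C\kappa^2$.

*The initial matrix.* Outside an event of probability $Ce^{-cD}$, we have $\|Z\|_{\rm op}\le3/\sqrt n$ and $\big||Z|-1\big|\le\kappa$. Assume both. Write $Y=Y_{\rm top}+Y_{\rm bulk}$, where $Y_{\rm top}$ contains the $r$ largest singular values. Let $\lambda_i$ denote the squared singular values.

Then $|Y|\le3$, and $\lambda_i\le9/n$ for $i>r$ by Weyl's inequality. The matrix $Y_{\rm bulk}-Z=X-Y_{\rm top}$ has rank at most $2r$ and spectral norm at most $6/\sqrt n$. Hence
$$|Y_{\rm bulk}-Z|\le\kappa,\qquad\big||Y_{\rm bulk}|-1\big|\le2\kappa.\tag{10}$$

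*The flow.* By (9), the flow $\dot Y=-\nabla\Psi_t(Y)$ keeps the singular vectors fixed. Retaining their initial labels,
$$\dot\lambda_i=-2m_i\lambda_i,\qquad m_i=\mathbb E[g_i^2\psi],\qquad\psi=\psi_t(\sqrt Q),\qquad Q=\sum_i\lambda_ig_i^2 .$$
Put $m_0=\mathbb E\psi$, and split $Q=Q_{\rm top}+Q_{\rm bulk}$.

Run one stage for each $\ell=9,\frac92,\frac94,\dots$ with $D\ell\ge A\kappa$, where $A\ge6$ is a constant fixed below. In stage $\ell$, take $t^2=1+2D\ell$ and run for time $\lceil e^{5D}\rceil$. There are at most $C\log D$ stages. We prove by induction that $\max_{i\le r}\lambda_i\le\ell$ at the start of stage $\ell$.

Call a quantity *negligible* if it is at most $C\exp(-cD\log^2D)$. It remains negligible after integration over all stages. Since the $\lambda_i$ never increase, Bernstein's inequality gives, at all times,
$$\mathbb P_g\big(\big|Q_{\rm bulk}-|Y_{\rm bulk}|^2\big|>\kappa\big)\le2e^{-cn\kappa^2},\tag{11}$$
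and this is negligible.

*The bulk barely moves.* Outside the event in (11), we have $Q_{\rm bulk}\le1+6\kappa\le1+D\ell$. There, $\psi>0$ forces $Q_{\rm top}\ge D\ell$. Consequently
$$-\sum_{i\le r}\dot\lambda_i=2\,\mathbb E[Q_{\rm top}\psi]\ge2D\ell\,(m_0-\text{negligible}).$$
The sum $\sum_{i\le r}\lambda_i$ is at most $r\ell$ at the start of the stage. So the integral of $m_0$ over the stage is at most $r/D$.

For a unit vector $(a_i)$, let $\zeta=\sum_ia_i(g_i^2-1)$. By (8) and Bernstein's inequality,
$$\mathbb E[\zeta\psi]\le\sqrt n\,m_0+2\,\mathbb E[\zeta\,1_{\zeta>\sqrt n}]\le\sqrt n\,m_0+\text{negligible}.$$
This bounds the Euclidean norm of $(m_i-m_0)_i$. It follows that
$$|\dot Y_{\rm bulk}|\le m_0|Y_{\rm bulk}|+\frac3{\sqrt n}\,\big|(m_i-m_0)_i\big|\le5m_0+\text{negligible}.$$
Thus the bulk moves by at most $6r/D$ per stage. Up to the end of the current stage it moves by at most $C_1\kappa$, with $C_1$ independent of $A$.

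Fix $A=2C_1+6$. By (10) and (11), throughout the stage we have $Q_{\rm bulk}\ge1-A\kappa\ge1-D\ell$ with probability at least $\frac12$.

*The top singular values shrink.* Suppose that $i\le r$ and $\lambda_i\ge\ell/2$. If $g_i^2\ge8D$ and $Q_{\rm bulk}\ge1-D\ell$, then $Q\ge1+3D\ell$. Since $D\ell\ge1/D$, (8) then gives $\psi\ge c/D^2$. The two events are independent, so
$$m_i\ge cD^{-2}\,\mathbb P(\xi^2\ge8D)\ge e^{-5D}.$$
Hence $\lambda_i\le\ell/2$ by the end of the stage. This completes the induction.

After the last stage, $|Y_{\rm top}|^2\le rA\kappa/D\le A\kappa^2$. Together with (10) and the bound on the motion of the bulk, this places the final matrix within $C\kappa$ of $Z$.

*The network.* The total flow time is at most $e^{6D}$. Replace each time interval of length $h=1/\lceil e^{14D}\rceil$ by the network of Lemma 13. An Euler step differs from the flow by at most $Ch^2$. The flows and the networks are nonexpansive and fix zero, so the errors add, to at most $Ce^{6D}\sqrt h\le\kappa$. The total depth is at most $2e^{6D}/h^2\le e^{35D}\le L$.

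Finally, $|R(Y)|\le|Y|$ for every $Y$. The excluded noise event therefore contributes at most $Ce^{-cD}\le C\kappa^2$ to the risk. ∎

### 8.4 Linear programs

**Proof of Theorem 5.** For unit vectors $a,b$, the inequality $a^TWb\le\beta$ holds for all $W\in P$. Linear programming duality, as in Yannakakis (1991), gives
$$\beta-a^TWb=\sum_{i=0}^Np_i(a,b)\,q_i(W)\qquad(W\in\mathcal B),$$
with $p_i,q_i\ge0$. Here $q_0=1$, the other $q_i$ are the slacks of a lift of $W$, and the $p_i$ are dual coefficients. These can be chosen semialgebraic, hence measurable. Each product is at most $2\beta$, so $\sup p_i\cdot\sup q_i\le2\beta$ for every nonzero term.

Apply Theorem 4 with $r=1$, and substitute
$$a=\frac U{|U|},\qquad b=\frac V{|V|},\qquad W=\frac{Z'}{3\sqrt n}\,1\{\|Z'\|_{\rm op}\le3\sqrt n\}.$$
By part (d), the right side integrates against the signed coupling to at least $-6\beta(N+1)e^{-M}$. By part (b),
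$$\sum_{i,j}B(a_ib_j,Z'_{ij})=\rho\,(\mathbb E|U|)^2\ge\rho n/2.$$
By part (c), the truncation in $W$ changes the integral of the left side by at most $C\sqrt n\,e^{-cn}\le C$. Therefore
$$\beta+C-\rho\sqrt n/6\ \ge\ -6\beta(N+1)e^{-M}.$$

Let $M$ be the largest power of two below $c'n/(\beta^2\log^6n)$, with $c'$ small. If this threshold does not exceed eight, the theorem follows from $N\ge2$. Otherwise $\rho\sqrt n/6\ge2\beta+C$, and hence $N+1\ge e^M/6$. ∎
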